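\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\Win}{\mathsf{Win}}
\newcommand{\DAttr}{\mathsf{DAttr}}
\newcommand{\Low}{\mathsf{Low}}
\newcommand{\Z}{\mathbb{Z}}

\title{Fixpoint Acceleration by Integer Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Hausmann's acceleration theorem for finite parity games with $k$ priorities and $m$ nodes outside an acyclic part (DAG): on these nodes, the winning region is a nested fixpoint of the DAG attractor, and few attractor computations suffice to find it. Both claims follow from one labelling of the $m$ nodes by integers. The proof uses no fixpoint games, universal trees or contraction maps. It needs $\mathcal{O}(km^2\log 2m)$ attractor computations, other work not being counted. This is within Hausmann's bound $\mathcal{O}(m^{\log k})$ for $k\geq5$, and within $m^{\log k+\mathcal{O}(1)}$ for all $k$. A short supplement attains the latter bound with the other work quasipolynomial as well.
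\end{abstract}

\section{Background}

Parity games underlie many algorithms in verification and synthesis, and they are commonly solved by evaluating a nested fixpoint that describes the winning region~\cite{EJ91,Wal02}. In some applications, most nodes of the game lie in an acyclic part. Hausmann~\cite{Hau24} showed that the fixpoint can then be taken over the remaining $m$ nodes alone, if attraction in one step is replaced by attraction through the whole acyclic part. His main result \cite[Equation~(3) and Lemma~5]{Hau24} consists of this identity and a bound on the number of attractor computations needed for $k$ priorities. The bound is stated as $\mathcal{O}(m^{\log k})$, and as polynomial in $m$ if $k<\log m$.

The proof in~\cite{Hau24} has three ingredients. The theorem on fixpoint games~\cite{BKMP19} turns the nested fixpoint into a second parity game, of exponential size. Strategies are then translated between the two games in both directions. Finally, the bound is taken from the algorithm of Hausmann and Schr\"oder~\cite{HS21}, which, like that of Arnold, Niwi\'nski and Parys~\cite{ANP21}, rests on universal trees.

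Jha and Chalasani~\cite{JC26} recently provided an alternative to the third ingredient. They evaluate any nested fixpoint with $\mathcal{O}(m^2\log(mk+2))$ queries and exponential work between the queries. To do so, they build a contraction on $[0,1]^m$ from discounts that depend on the priority. They show that its fixpoint encodes the answer and belongs to a finite list of candidates, and they halve this list repeatedly. Elimination of candidates had been used for contractions by Chen, Li and Yannakakis~\cite{CLY24}.

We replace all three ingredients by one object. Kleene iteration labels the $m$ nodes with integers, low inside the fixpoint and high outside. Summing inequalities around a cycle shows that the low nodes are exactly the winning ones, which is the identity. For the bound, we eliminate candidate labellings, using queries for which either answer refutes many of them. We follow~\cite{CLY24,JC26} in eliminating candidates, but our labels only have to satisfy inequalities, so there is no discounted equation to solve and relate to the fixpoint. Beyond elementary facts on fixpoints, the only result used is positional determinacy, which~\cite{Hau24} uses too. The hypothesis of~\cite{Hau24} that the DAG be positional is not needed. Our contribution is the proof: the bound of~\cite{JC26} is better than ours in its dependence on $k$.

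The tools have known origins. The labels are the signatures of Streett and Emerson~\cite{SE89}, written as single integers. They act as potentials~\cite{BCDGR11} for the weights of the usual reduction from parity to mean-payoff games~\cite{Jur98}. The queries come from tropical medians, as studied by Com\u{a}neci and Joswig~\cite{CJ22}. We prove what we need of each.

\section{Games and Nested Fixpoints}

We first fix notation. Throughout, $\log$ has base $2$, and tuples of sets are compared componentwise.

\medskip
\emph{Games.} A \emph{parity game} $G=(V_\exists,V_\forall,E,\Omega)$ is a finite directed graph on $V=V_\exists\uplus V_\forall\neq\emptyset$, without dead ends, with priorities $\Omega:V\to\{1,\dots,k\}$. A \emph{play} is a path, in which the owner of each node chooses the next one. Player $\exists$ wins an infinite play if the largest priority that occurs infinitely often is even. We write $\Win_G$ for the set of nodes from which she has a winning strategy. A strategy is \emph{positional} if its choices depend on the current node only. By positional determinacy~\cite{EJ91}, player $\exists$ has a positional winning strategy from every node of $\Win_G$.

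\medskip
\emph{Nested Fixpoints.} Let $U$ be a set with $m\geq1$ elements, let $f:\mathcal{P}(U)^k\to\mathcal{P}(U)$ be monotone, and let $\eta_1,\dots,\eta_k\in\{\mu,\nu\}$, where $\mu$ and $\nu$ denote least and greatest fixpoints. These data define a set
\begin{equation}\label{eq:e}
e=\eta_kX_k.\ \dots\ \eta_1X_1.\ f(X_1,\dots,X_k)\subseteq U.
\end{equation}
We use two elementary facts. The least fixpoint of a monotone map on $\mathcal{P}(U)$ is reached by $m$ iterations from $\emptyset$. Also, since complementation reverses inclusion, $U\setminus e$ is given by the \emph{dual} expression, in which $\mu$ and $\nu$ are exchanged and $f(X_1,\dots,X_k)$ is replaced by $U\setminus f(U\setminus X_1,\dots,U\setminus X_k)$.

\section{Attraction through DAG Sub-structures}

The following notions are those of~\cite{Hau24}.

\begin{definition}
A set $W\subseteq V$ is a \emph{DAG} if it contains no cycle. The nodes of $V'=V\setminus W$ are called \emph{real}. A \emph{large step} is a finite play with at least one move whose two ends are real and whose inner nodes lie in $W$. Its \emph{priority} is the largest priority of its nodes.
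\end{definition}

Every infinite play from a real node splits into infinitely many large steps. The largest priority that recurs among these steps is the largest one that recurs in the play.

\begin{definition}
The \emph{DAG attractor} $\DAttr_W:\mathcal{P}(V')^k\to\mathcal{P}(V')$ is the monotone function defined as follows. We have $v\in\DAttr_W(X_1,\dots,X_k)$ if player $\exists$ has a positional strategy such that, for every $p$, each compatible large step from $v$ of priority $p$ ends in $X_p$. An \emph{attraction test} decides this for one node and one tuple, and so costs at most one computation of a DAG attractor.
\end{definition}

A large step may return to its starting node. That is, we read the condition $v'\neq v$ in \cite[Definition~4]{Hau24} as referring to positions in the play, as the proof there does.

\section{Large-step Solving by Potentials}\label{sec:main}

This section proves the acceleration theorem in the following form.

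\begin{thm}\label{thm:main}
Let $G$ be a parity game with priorities in $\{1,\dots,k\}$, let $W$ be any DAG in $G$, and put $V'=V\setminus W$ and $m=|V'|$.
\begin{enumerate}
\item[(a)] With $\eta_p=\nu$ for even $p$ and $\eta_p=\mu$ for odd $p$, we have
\begin{equation}\label{eq:main}
\Win_G\cap V'=\eta_kX_k.\ \dots\ \eta_1X_1.\ \DAttr_W(X_1,\dots,X_k).
\end{equation}
\item[(b)] Given $V'$ and $k$, this set can be computed with at most $8(k+2)m^2\ln(2m)$ attraction tests and no other access to $G$. The work between tests is not counted.
\end{enumerate}
\end{thm}

We begin with an arbitrary expression~\eqref{eq:e}. Put $M=2m$, and define its \emph{weights} by $w_p=M^p$ if $\eta_p=\nu$ and $w_p=-M^p$ if $\eta_p=\mu$. A \emph{potential} is a map $x:D\to\Z$ with $D\subseteq U$. It assigns to each $v\in D$ the $k$-tuple $x[v]$ with components
\[
x[v]_p=\{u\in D\mid x(u)-x(v)<w_p\}.
\]
We call $v$ \emph{safe} in $x$ if $v\in f(x[v])$.

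\begin{lemma}\label{lem:pot}
There is a potential $x:e\to[0,M^{k+1})$ in which every element of $e$ is safe.
\end{lemma}

\begin{proof}
We use induction on $k$, taking $x=0$ for $k=0$. For $k>0$, let $g(Y)$ be the value of the inner $k-1$ fixpoints when $X_k=Y$, so that $e=\eta_kY.\,g(Y)$. By induction, there is a potential $x_Y:g(Y)\to[0,M^k)$ with $v\in f(x_Y[v],Y)$ for all $v\in g(Y)$.

If $\eta_k=\nu$, take $x=x_e$. Its domain is $g(e)=e$, and $x[v]_k=e$ because $w_k=M^k$.

If $\eta_k=\mu$, put $Y_0=\emptyset$ and $Y_{j+1}=g(Y_j)$, so that $e=Y_m$. For $0\leq j<m$ and $v\in Y_{j+1}\setminus Y_j$, put
\begin{equation}\label{eq:digit}
x(v)=2jM^k+x_{Y_j}(v)<M^{k+1}.
\end{equation}
Every $u\in Y_j$ satisfies $x(u)-x(v)<-M^k$, and hence lies in all components of $x[v]$. Every $u\in Y_{j+1}\setminus Y_j$ satisfies $x(u)-x(v)=x_{Y_j}(u)-x_{Y_j}(v)$. Thus $(x_{Y_j}[v],Y_j)\subseteq x[v]$, and $v$ is safe by monotonicity.
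\end{proof}

From now on, $U=V'$, $f=\DAttr_W$, and $e$ is the right-hand side of~\eqref{eq:main}, so that $w_p=(-M)^p$. Put $R=M^{k+1}$. A \emph{candidate} is a potential $z:V'\to\Z$ in which every node is either \emph{low}, with value in $[0,R)$, or \emph{high}, with value in $(2R,3R]$. We write $\Low(z)$ for the set of low nodes. A candidate is \emph{valid} if its safe nodes are exactly its low nodes.

\begin{lemma}\label{lem:valid}
There is a valid candidate $z$ with $\Low(z)=e$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:pot} gives a potential $x$ on $e$. Applied to the dual expression, whose weights are $-w_p$, it also gives a potential $y$ on $V'\setminus e$. Put $z=x$ on $e$ and $z=3R-y$ elsewhere. A node $v\in e$ is safe in $z$, since $x[v]\subseteq z[v]$. For $v\notin e$, safety in $y$ means that $v\notin f(X_1,\dots,X_k)$, where
\[
X_p=V'\setminus\{u\in V'\setminus e\mid z(u)-z(v)>w_p\}.
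\]
As $z[v]_p\subseteq X_p$ for all $p$, such a node is not safe in $z$.
\end{proof}

\begin{lemma}\label{lem:win}
Let $z$ be a candidate.
\begin{enumerate}
\item[(i)] If every low node is safe, then every low node lies in $\Win_G$.
\item[(ii)] If no high node is safe, then no high node lies in $\Win_G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard a large step from $v$ to $u$ of priority $p$ as an edge $(v,p,u)$ of weight $w_p$. Given an infinite play from a real node, the edges that it uses infinitely often form a strongly connected graph on at most $m$ nodes. In this graph, an edge of largest priority $r$ lies on a cycle of at most $m$ edges. Since $(m-1)M^{r-1}<M^r$, the weight of this cycle is positive if $r$ is even and negative if $r$ is odd. So it is positive exactly if $\exists$ wins the play.
\begin{enumerate}
\item[(i)] Whenever the play is at a low node $v$, let $\exists$ follow, for one large step, a strategy witnessing $v\in f(z[v])$. This step $(v,p,u)$ satisfies $z(u)-z(v)<w_p$. In particular $z(u)<2R$, so $u$ is low and she can continue. Summing these inequalities shows that every cycle formed by edges of the play has positive weight. Hence $\exists$ wins.
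\item[(ii)] Fix any positional strategy $\sigma$ of $\exists$. A high node $v$ is not safe, so some large step $(v,p,u)$ compatible with $\sigma$ satisfies $z(u)-z(v)\geq w_p$. In particular $z(u)>R$, so $u$ is high and we can continue. The resulting play is compatible with $\sigma$, and its edges form no cycle of positive weight. Hence no positional strategy wins from $v$, and $v\notin\Win_G$.\qedhere
\end{enumerate}
\end{proof}

The last lemma provides the queries. It is an integer version of the even splitting property of tropical medians~\cite{CJ22}.

\begin{lemma}\label{lem:median}
For every finite set $A\subseteq\Z^{V'}$ there is $q\in\Z^{V'}$ such that, for every $v\in V'$, the set $A_v=\{a\in A\mid q-a\text{ attains its maximum at }v\}$ has at least $|A|/m$ elements.
\end{lemma}

\begin{proof}
Choose $q$ to minimize the nonnegative integer
\[
\sum_{a\in A}\Bigl(m\cdot\max_{u}\,(q-a)(u)-\sum_{u}(q-a)(u)\Bigr).
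\]
Raising $q(v)$ by $1$ changes this number by $m|A_v|-|A|$, which therefore is not negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows by applying Lemma~\ref{lem:win} to the candidate of Lemma~\ref{lem:valid}.

For (b), we start with a list of all $(2R)^m$ candidates and delete only invalid ones. Call an unordered pair of listed candidates \emph{open} if their low sets differ, and let $P$ be the number of open pairs. Once $P=0$, the common low set is $e$ by Lemma~\ref{lem:valid}. While $P>0$, we remove at least $P/(4m)$ open pairs with one test, as follows.

\smallskip
\emph{Cutting the list.} Sort the $n$ remaining candidates into blocks with equal low sets, putting larger low sets first. Take the block that contains position $\lceil n/2\rceil$, and let $s\leq n/2$ be the number of candidates on its larger side. Every open pair has a member outside this block, so $P\leq2sn\leq4s(n-s)$. Cut the list between the block and its larger side. This gives a front part $A$ and a back part $B$ with $|A||B|\geq P/4$. By the sorting, for all $a\in A$ and $b\in B$ some node is low in $a$ and high in $b$.

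\smallskip
\emph{Choosing the test.} Take $q$ for $A$ from Lemma~\ref{lem:median}. By the pigeonhole principle, there is a node $v$ for which $B_v=\{b\in B\mid q-b\text{ attains its minimum at }v\}$ has at least $|B|/m$ elements. Both $A_v$ and $B_v$ are nonempty, and all $a\in A_v$, $b\in B_v$ and $u\in V'$ satisfy
\[
b(u)-b(v)\ \leq\ q(u)-q(v)\ \leq\ a(u)-a(v).
\]
Hence $a[v]\subseteq q[v]\subseteq b[v]$. Choosing $u$ low in $a$ and high in $b$, we also get $b(v)-a(v)\geq b(u)-a(u)>R$. So $v$ is low in $a$ and high in $b$.

Now test whether $v\in f(q[v])$. If not, then $v$ is low but not safe in every member of $A_v$, and we delete $A_v$. If so, then $v$ is high but safe in every member of $B_v$, and we delete $B_v$. In both cases, at least $|A||B|/m\geq P/(4m)$ open pairs disappear.

\smallskip
Initially $P\leq\frac12(2R)^{2m}$, and $2R\leq(2m)^{k+2}$. Since each test multiplies $P$ by at most $1-1/(4m)$, the number of tests is at most $1+4m\ln\bigl(\frac12(2R)^{2m}\bigr)\leq8(k+2)m^2\ln(2m)$.
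\end{proof}

\begin{remark}
We compare (b) with the bounds stated in~\cite{Hau24}, for $m\geq2$. If $k<\log m$, then (b) gives the polynomial bound $\mathcal{O}(m^2\log^2m)$. If $k\geq5$, then
\[
m^{\log k}=m^{\log(k/5)}\,m^{\log5}\geq(k/5)\,m^{2.3},
\]
so (b) gives $\mathcal{O}(m^{\log k})$ with an absolute constant. For $k=1$ the winning region is empty.

For $2\leq k\leq4$ we obtain $\mathcal{O}(m^2\log m)$. This meets the stated bound only if its exponent is read up to an additive constant, as is customary for such bounds (compare~\cite{ANP21}). Some such reading is necessary. After two sinks are added, a fixpoint game presents any monotone function as a DAG attractor, and two alternating fixpoints require $\Omega(m^2/\log m)$ queries~\cite{Par13}. So for $k=2,3$ the literal bound is unattainable if the game is accessed through attractors only. For $k=4$ we miss the literal bound by a factor of $\log m$.
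\end{remark}

\section{Large-step Solving in Quasipolynomial Time}

Like the statement in~\cite{Hau24}, Theorem~\ref{thm:main} counts attractor computations only, and the list in its proof is exponentially long. The algorithm cited in~\cite{Hau24} also keeps the remaining work quasipolynomial. We recover this from the same lemmas. The method here is the lifting algorithm of Jurdzi\'nski and Lazi\'c~\cite{JL17}, with their recursive tree coding replaced by a labelling of intervals that Schieber and Vishkin~\cite{SV88} introduced for lowest common ancestors.

\begin{prop}
In the setting of Theorem~\ref{thm:main}, put $\ell=\lfloor\log m\rfloor$, $h=\lceil k/2\rceil$ and $N=m^3\binom{\ell+h}{h}$. Then $\Win_G\cap V'$ can be computed with at most $N$ attraction tests and additional time $N\cdot\mathrm{poly}(m,k)$. Here $N\leq m^{\log k+3}$ if $k\geq2$, and $N\leq m^5$ if $k<\log m$.
\end{prop}

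\begin{proof}
By~\eqref{eq:digit}, the potential of Lemma~\ref{lem:pot} has the form $x(v)=\sum_{p\text{ odd}}2j_p(v)M^p$ with digits $0\leq j_p(v)<m$. Let the \emph{$p$-prefix} of $v$ consist of its digits with index at least $p$, most significant first. The $p$-prefix contributes a multiple of $2M^p$ to $x(v)$, and the other digits contribute less than $M^p$. So $u\in x[v]_p$ holds exactly if the $p$-prefix of $u$ is lexicographically smaller than that of $v$, or the two are equal and $p$ is even. We may therefore change the digits within $[0,m)$, keeping all nodes of $e$ safe, as long as comparisons of prefixes are preserved.

Number the nodes of $e$ by $1,\dots,|e|$ in increasing order of $x$. For odd $p$, the nodes with the same $p$-prefix as $v$ form an interval $I_p(v)$, and $I_1(v)\subseteq I_3(v)\subseteq\cdots$. Let $c_p(v)$ be the element of $I_p(v)$ divisible by the highest power of two, say $2^{t_p}$, and replace $j_p(v)$ by $c_p(v)-1$. This preserves comparisons, because equal prefixes have equal intervals, and different prefixes have disjoint intervals in the same order.

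The interval $I_p(v)$ contains neither of the numbers $c_p(v)\pm2^{t_p}$. So $c_p(v)$ is the unique odd multiple of $2^{t_p}$ at distance less than $2^{t_p}$ from the number of $v$. The new value $x(v)$ is thus determined by this number and the sequence $0\leq t_1\leq t_3\leq\dots\leq t_{2h-1}\leq\ell$. Running through all such data, we can list in advance a set $T\subseteq[0,R)$ of at most $m\binom{\ell+h}{h}$ integers that contains all values of $x$.

Start with the potential $q$ that equals $\min T$ on all of $V'$. While some node $v$ in the domain of $q$ is not safe, raise $q(v)$ to the next element of $T$, or remove $v$ from the domain if there is none. Throughout, $q$ is defined on $e$ and satisfies $q\leq x$ there. Indeed, as long as this holds, $q(v)=x(v)$ implies $x[v]\subseteq q[v]$, so that $v$ is safe and is left alone. At the end, extend $q$ by the value $3R$ to a candidate. Lemma~\ref{lem:win}(i) shows that the final domain is contained in $\Win_G\cap V'=e$, and so equals it.

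There are at most $m|T|$ rounds of at most $m$ tests each, and all numbers have $\mathcal{O}(k\log 2m)$ bits. The estimates for $N$ follow from $\binom{\ell+h}{h}\leq\min\{(h+1)^\ell,2^{\ell+h}\}$.
\end{proof}

\section{Conclusion}

One integer potential, read off from Kleene iteration, proves both parts of the acceleration theorem. Its inequalities decide the winner when they are summed around a cycle, and they make it a certificate that survives the elimination of candidates. The argument applies to every DAG in a finite parity game, so it can be combined with the reduction from Emerson-Lei games in~\cite{Hau24}, which we have not revisited. Our two algorithms achieve polynomially many tests and quasipolynomial additional time, respectively; we do not obtain both at once.

\begin{thebibliography}{99}

\bibitem{ANP21}
A.~Arnold, D.~Niwi\'nski and P.~Parys. A quasi-polynomial black-box algorithm for fixed point evaluation. In \emph{CSL 2021}, LIPIcs 183, 9:1--9:23, 2021.

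\bibitem{BKMP19}
P.~Baldan, B.~K\"onig, C.~Mika-Michalski and T.~Padoan. Fixpoint games on continuous lattices. \emph{Proc. ACM Program. Lang.} 3(POPL), 26:1--26:29, 2019.

\bibitem{BCDGR11}
L.~Brim, J.~Chaloupka, L.~Doyen, R.~Gentilini and J.-F.~Raskin. Faster algorithms for mean-payoff games. \emph{Formal Methods Syst. Des.} 38(2), 97--118, 2011.

\bibitem{CLY24}
X.~Chen, Y.~Li and M.~Yannakakis. Computing a fixed point of contraction maps in polynomial queries. In \emph{STOC 2024}. arXiv:2403.19911.

\bibitem{CJ22}
A.~Com\u{a}neci and M.~Joswig. Tropical medians by transportation. arXiv:2205.00036, 2022.

\bibitem{EJ91}
E.~A.~Emerson and C.~S.~Jutla. Tree automata, mu-calculus and determinacy. In \emph{FOCS 1991}, 368--377.

\bibitem{Hau24}
D.~Hausmann. Faster game solving by fixpoint acceleration. In \emph{FICS 2024}. arXiv:2404.13687.

\bibitem{HS21}
D.~Hausmann and L.~Schr\"oder. Quasipolynomial computation of nested fixpoints. In \emph{TACAS 2021}, LNCS 12651, 38--56, 2021.

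\bibitem{JC26}
S.~Jha and P.~Chalasani. Polynomially many queries suffice for black-box nested fixpoint evaluation. arXiv:2612.42286, 2026.

\bibitem{Jur98}
M.~Jurdzi\'nski. Deciding the winner in parity games is in UP $\cap$ co-UP. \emph{Inf. Process. Lett.} 68(3), 119--124, 1998.

\bibitem{JL17}
M.~Jurdzi\'nski and R.~Lazi\'c. Succinct progress measures for solving parity games. In \emph{LICS 2017}.

\bibitem{Par13}
P.~Parys. Some results on complexity of $\mu$-calculus evaluation in the black-box model. \emph{RAIRO Theor. Inform. Appl.} 47(1), 97--109, 2013.

\bibitem{SV88}
B.~Schieber and U.~Vishkin. On finding lowest common ancestors: simplification and parallelization. \emph{SIAM J. Comput.} 17(6), 1253--1262, 1988.

\bibitem{SE89}
R.~S.~Streett and E.~A.~Emerson. An automata theoretic decision procedure for the propositional mu-calculus. \emph{Inf. Comput.} 81(3), 249--264, 1989.

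\bibitem{Wal02}
I.~Walukiewicz. Monadic second-order logic on tree-like structures. \emph{Theor. Comput. Sci.} 275, 311--346, 2002.

\end{thebibliography}

\end{document}
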